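# A Quadratic-Form Proof of the Limit Theorem for an Adaptive-to-Model Test in Errors-in-Variables Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koul, Xie and Zhu showed that their bias-corrected test for a parametric single-index model with validation data is asymptotically normal under the null hypothesis and under local alternatives. We give a shorter proof. The statistic is exactly one quadratic form, with zero diagonal, in the pooled primary and validation samples. Only the column sums of the calibration smoother affect its limit, so a single central limit theorem yields all three variance components. The full original range of bandwidths is covered. We supply conditions on the validation law that the original statement omits, and a density ratio that its support condition makes necessary.

## 1 Introduction

Let a response $Y$, an unobserved covariate $X\in\mathbb R^p$ and its surrogate $W$ satisfy
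$$Y=\mu(X)+\varepsilon,\qquad W=X+U,$$
where $\varepsilon$ is centered and independent of $(X,W)$. For a known link $g$ and a bandwidth $h$, the null hypothesis and its local alternatives are
$$H_0:\ \mu(x)=g(\beta^\top x),\qquad H_{1n}:\ \mu(x)=g(\beta^\top x)+C_nG(x),\quad C_n=n^{-1/2}h^{-1/4}.$$

Zheng (1996) proposed a kernel test for observable $X$. Guo, Wang and Zhu (2016) made its rate free of $p$ by smoothing along estimated directions. Song (2009) used validation data to deal with measurement error. Koul, Xie and Zhu (2016), henceforth KXZ, combined these ideas and removed a diverging bias by halving the validation sample.

Their main result is the normal limit of the resulting statistic $V_n$, given in Theorems 3.2 and 3.5(ii) of the arXiv version. The only proof known to us is theirs. It divides $V_n$ into four parts, expands these into groups of up to 24 terms, treats the leading terms, and finds a separate normal limit for each part.

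The goal of this paper is to avoid that expansion. We keep the smoother as a matrix, with its random denominators intact, and separate only noise from signal. One maximal inequality removes the estimated parameters and the cross terms. One matrix comparison then identifies both the mean and the variance. No result of KXZ is used.

The tools are classical. Normal limits for quadratic forms go back to Whittle (1964), Rotar (1979) and de Jong (1987), and were applied to smoothing tests by Härdle and Mammen (1993). Stute and Zhu (2005) controlled an estimated index by the empirical process over half-spaces. Maistre and Patilea (2014) removed one from a related kernel test by $U$-process bounds. Our Lemma 4.1 is a symmetrized relative of the chaining bound of Dicker and Erdogdu (2017).

The statement in KXZ cannot be proved word for word. It restricts the validation law only through its support, and that restriction is incompatible with the equality of densities used in its proof. Remarks 3.1 and 3.2 say exactly what we add and correct.

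Section 2 describes the statistic and the estimators, Section 3 states the results, and the Appendix contains the proofs.

The primary sample $(y_i,w_i)$, $i\in I_0$, has size $n$. The independent validation sample $(x_s,w_s)$ has size $N$ and halves $I_1,I_2$, and $\tilde E$ is expectation under its law. The indices $a,a'$ run over both samples. Throughout, $N/n\to\lambda\in(0,\infty]$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $D_x=\operatorname{diag}(x)$. The constant $C$ may change from line to line.

## 2 Methodology development

### 2.1 Test construction: one quadratic form

Let $K,M$ be kernels, let $v=v_N$ be a second bandwidth, and put $M_v=v^{-1}M(\cdot/v)$. For $k=1,2$ define
$$S_{is}(b)=\frac{M_v(b^\top(w_i-w_s))}{\sum_{s'\in I_k}M_v(b^\top(w_i-w_{s'}))}\quad(s\in I_k),\qquad \hat e_{i(k)}=y_i-\sum_{s\in I_k}S_{is}(\hat\beta)g(\hat\beta^\top x_s).$$
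With an estimated $p\times\hat q$ matrix $\hat B$, the statistic of KXZ is
$$V_n=\frac1{n(n-1)h^{\hat q}}\sum_{i\ne j}\hat e_{i(1)}K\big(\hat B^\top(w_i-w_j)/h\big)\hat e_{j(2)}.$$
Dividing $\beta,\hat\beta,v$ by $\|\beta\|$ and rescaling $g$ leaves $V_n$ unchanged, so we take $\|\beta\|=1$.

Let $y(b)$ be the pooled vector with entries $y_i$ and $g(b^\top x_s)$. Let $L_k(b)$ be the $n\times(n+N)$ matrix equal to the identity on the columns $I_0$, to $-S(b)$ on the columns $I_k$, and to zero elsewhere. Put
$$\mathbf K_{ij}(\theta)=\frac{1\{i\ne j\}}{n\sqrt h}K\Big(\frac{\theta^\top(w_i-w_j)}h\Big),\qquad A=L_1^\top\mathbf KL_2 .$$
When $\hat q=1$,
$$(n-1)h^{1/2}V_n=y(b)^\top A\,y(b)\quad\text{at }(b,\theta)=(\hat\beta,\hat B).\tag{2.1}$$
The matrix $A$ has zero diagonal, because $\mathbf K$ does and $I_1\cap I_2=\emptyset$.

### 2.2 Estimation of $B$ and $\beta$

The estimators may depend on the data in any way. With a suitable choice of the sign of $\hat B$, we need only
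$$P(\hat q=1)\to1,\qquad \hat B=\beta+o_p(h),\qquad \hat\beta=\beta+C_nH+O_p(n^{-1/2}),\tag{2.2}$$
where $H$ is a fixed vector. Under $H_0$ we set $G=0$ and $H=0$. The estimators of KXZ satisfy (2.2) under the following regularity conditions, whose rate requirements concern $H_0$ alone.

The estimator of Lee and Sepanski (1995) minimizes $(\hat\gamma-\hat\gamma(b))^\top\hat\Sigma(\hat\gamma-\hat\gamma(b))$ over a compact set with $\beta$ in its interior. Here $\bar W$ is a vector of polynomials in $W$ and $\hat\Sigma=n^{-1}\sum_i\bar w_i\bar w_i^\top$. The vectors $\hat\gamma$ and $\hat\gamma(b)$ are the least squares coefficients of $y_i$ on $\bar w_i$ and of $g(b^\top x_s)$ on $\bar w_s$.

**(L).** $E\|\bar W\|^4<\infty$. Under $H_0$, $\hat\Sigma$ and $\hat\gamma$ are within $O_p(n^{-1/2})$ of $\Sigma>0$ and $\gamma(\beta)$. The function $\hat\gamma(\cdot)$ and its Jacobian are uniformly within $O_p(n^{-1/2})$ of $\gamma(\cdot)$ and its Jacobian. Here $\gamma$ is $C^2$, takes the value $\gamma(\beta)$ only at $\beta$, and has Jacobian $J$ of rank $p$ there.

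The estimator $\hat B$ of Zhu et al. (2010) consists of the $\hat q$ leading unit eigenvectors of
$$\Lambda_n=\hat P\Big\{\frac1n\sum_j\hat m(y_j)\hat m(y_j)^\top\Big\}\hat Q,\qquad \hat m(y)=\frac1n\sum_i\Big(w_i-\frac1n\sum_jw_j\Big)1\{y_i\le y\}.$$
The standardizing matrices $\hat P,\hat Q=O_p(1)$ do not involve the responses. With $\hat\lambda_i$ the ordered eigenvalues, $\hat q$ maximizes over $l$
$$\frac n2\,\frac{\sum_{i\le l}\{\log(1+\hat\lambda_i)-\hat\lambda_i\}}{\sum_{i\le p}\{\log(1+\hat\lambda_i)-\hat\lambda_i\}}-\frac{\sqrt n\,l(l+1)}p.\tag{2.3}$$

**(D).** Under $H_0$, $\Lambda_n=\Lambda+O_p(n^{-1/2})$, where $\Lambda$ has rank one and $\Lambda\beta$ is a positive multiple of $\beta$. For $H_{1n}$, the error $\varepsilon$ has a bounded density.

**Proposition 2.1.** *Suppose (L) and (D) hold and $h\to0$. Then (2.2) holds under $H_0$ if $nh^2\to\infty$. It holds under $H_{1n}$, with $H=(J^\top\Sigma J)^{-1}J^\top E[\bar WG(X)]$, if $EG^4(X)<\infty$ and $nh^{5/2}\to\infty$.*

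## 3 Asymptotic distributions

### 3.1 Limiting null distribution

Put $Z=\beta^\top W$, $r(x,b)=\tilde E[g(b^\top X)\mid b^\top W=x]$ and $r(x)=r(x,\beta)$. As in KXZ, the conditional law of $(X,W)$ given $Z$ is common to the two samples, and $\tilde E[g(\beta^\top X)\mid W]=r(Z)$. Define
$$\eta=g(\beta^\top X)-r(Z),\quad e=\varepsilon+\eta,\quad \sigma^2(Z)=E[e^2\mid Z],\quad \xi^2(Z)=E[\eta^2\mid Z],\quad\omega=1+\|W\|.$$

**Assumptions.** All bounds are uniform for $b$ near $\beta$.

**(f).** The primary density $f$ of $Z$ is bounded and has compact support $\mathcal C$. On an open set $\mathcal N\supset\mathcal C$, the validation density $\tilde f_b$ of $b^\top W$ is bounded away from zero and has $\ell\ge1$ bounded derivatives.

**(g).** The function $g$ is twice differentiable. Let $\Gamma(X)$ bound the first two $b$-derivatives of $g(b^\top X)$.

**(r).** The function $r(\cdot,b)$ has bounded derivatives of orders $1,\dots,\ell+1$.

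**(W).** With $\Phi=\omega(\omega+\eta^2+\Gamma)$, we have $\tilde E\Phi^2<\infty$ and $\tilde E[\Phi\,1\{b^\top W\in I\}]\le C|I|$ for all intervals $I$.

**(e).** $E[e^2\mid W]$ is bounded.

**(K).** $K$ and $M$ are symmetric $C^1$ kernels with bounded support, say $[-1,1]$, and $M$ has order $\ell$.

**(h).** $h\to0$, $v/h\to0$, $nh^2\to\infty$, $Nv^2\to\infty$ and $nv^{2\ell}=O(1)$.

**Remark 3.1.** Conditions (K) and (h) follow from (K), (M), (h1) and (h3) of KXZ. Condition (e) also holds in their model. There $X$ and $U$ are independent, so boundedness of $Z$ forces boundedness of $\beta^\top X$ and of $\eta$.

The conditions on $\tilde f_b$, the weight $\Phi$ and the uniformity in $b$ go beyond their printed list. Something must be added, since that list allows the validation density to vanish at a point of $\mathcal C$. Their proof draws on conditions of this kind when it uses uniform convergence of weighted kernel averages and the fourth-moment theorem of Hall (1984). We do not claim that our additions are minimal.

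Let $\rho=f/\tilde f_\beta$ on $\mathcal C$ and $\rho=0$ elsewhere. With $\kappa=\int K^2$, set
$$\tau_1=2\kappa\int\sigma^4f^2,\qquad\tau_2=\kappa\int\sigma^2\xi^2\rho f^2,\qquad\tau_3=2\kappa\int\xi^4\rho^2f^2 .$$

**Theorem 3.1.** *Suppose $H_0$, (2.2) and the above assumptions hold, and $0<\lambda\le\infty$. Then*
$$nh^{1/2}V_n\to_D N(0,\tau),\qquad \tau=\tau_1+\frac4\lambda\tau_2+\frac2{\lambda^2}\tau_3 .$$

**Remark 3.2.** The constants of KXZ result from putting $\rho=1$, since their proof identifies the two densities. Their condition (f), however, keeps $\mathcal C$ away from the boundary of the validation support, so the densities cannot coincide. Suppose the primary law is the validation law restricted to $\{Z\in\mathcal C\}$, as it is after trimming. Then $\rho$ is constant on $\mathcal C$, and their formula is exactly ours once $\lambda$ counts only the validation points with $z_s\in\mathcal C$. For $\lambda=\infty$ the formulas always agree.

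The method also applies to the statistic $\tilde V_n$, in which $L_1$ and $L_2$ are both replaced by the matrix $L$ built from the whole validation sample. Let $\mu_n=\sum_s(L^\top\mathbf KL)_{ss}\eta_s^2$, evaluated at the estimators.

**Theorem 3.2.** *Under the conditions of Theorem 3.1,*
$$(n-1)h^{1/2}\tilde V_n-\mu_n\to_D N(0,\ \tau_1+4\tau_2/\lambda+\tau_3/\lambda^2).$$

Theorem 3.1 of KXZ has $2\tau_2/\lambda$ here. With one smoother the two primary–validation cross terms coincide, which makes the coefficient 4. They also center at a deterministic first-order approximation of $\mu_n$, a replacement we do not assert.

### 3.2 Asymptotic power

**Theorem 3.3.** *Suppose $H_{1n}$, (2.2) and the above assumptions hold, with $0<\lambda<\infty$, $EG^4(X)<\infty$ and $nh^{5/2}\to\infty$. Then $nh^{1/2}V_n\to_D N(\Delta,\tau)$, where*
$$\Delta=E\Big[\big\{E[G(X)-g'(\beta^\top X)X^\top H\mid Z]\big\}^2f(Z)\Big].$$

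This is Theorem 3.5(ii) of KXZ. Their separate statements about $\lambda=0$ and about fixed alternatives are not treated here.

## 4 Appendix. Proofs

Section 4.1 concerns the estimators. Section 4.2 gives two lemmas, and Section 4.3 proves Theorems 3.1 and 3.3 together. Section 4.4 treats $\tilde V_n$.

### 4.1 Proof of Proposition 2.1

Write $y_i=y_i^0+C_nG_i$, where $y_i^0$ is the null response. Then $\hat\gamma=\gamma(\beta)+C_n\Sigma^{-1}E[\bar WG]+O_p(n^{-1/2})$. Comparing the criterion at $\hat\beta$ and at $\beta$ gives $\hat\beta-\beta=O_p(C_n)$. Since $C_n^2=o(n^{-1/2})$, the first-order condition reads
$$\{J^\top\Sigma+O_p(C_n)\}\{C_n\Sigma^{-1}E[\bar WG]-J(\hat\beta-\beta)+O_p(n^{-1/2})\}=0.$$
This proves the claim for $\hat\beta$.

The indicators $1\{y_i\le y_j\}$ and $1\{y_i^0\le y_j^0\}$ differ only if $|y_i^0-y_j^0|\le C_n|G_i-G_j|$. Given the covariates, this has probability at most $CC_n|G_i-G_j|$ for $i\ne j$. Hence $\Lambda_n=\Lambda+O_p(\delta_n)$, where $\delta_n=C_n$ under $H_{1n}$ and $\delta_n=n^{-1/2}$ under $H_0$. In both cases $\delta_n=o(h)$.

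As $\Lambda$ is diagonalizable with a simple nonzero eigenvalue, the leading eigenvector is $\pm\beta+O_p(\delta_n)$, and $\hat\lambda_i=O_p(\delta_n)$ for $i\ge2$. Taking $l>1$ in (2.3) therefore gains $O_p(n\delta_n^2)=o_p(\sqrt n)$ and costs at least $4\sqrt n/p$. ∎

### 4.2 Two lemmas

For a matrix function on $[-1,1]^{2p}$, put
$$\langle F\rangle=\sup_t\|F(t)\|_F+\sup_{t\ne t'}\frac{\|F(t)-F(t')\|_F}{\|t-t'\|^{1/8}}.$$

**Lemma 4.1.** *Let $u$ have independent centered entries, and let $F$ be nonrandom. Then $E\sup_t\|Fu\|\le CE\langle FD_u\rangle$. If $F$ is square with zero diagonal, then $E\sup_t|u^\top Fu|\le CE\langle D_uFD_u\rangle$. The constant depends only on $p$.*

*Proof.* Let $\mathcal J$ be a uniformly random set of indices. If $F$ has zero diagonal, then
$$u^\top Fu=4E_{\mathcal J}\sum_{a\in\mathcal J,\ a'\notin\mathcal J}F_{aa'}u_au_{a'}\tag{4.1}$$
(Vershynin, 2018, Section 6.1). For fixed $\mathcal J$ the sum is linear in each of two independent groups. Symmetrizing both groups costs a factor 4 and leaves $\epsilon^\top Q(t)\epsilon'$. Here $\epsilon,\epsilon'$ are independent vectors of random signs, and $Q$ is a submatrix of $D_uFD_u$.

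Condition on $u$. Khintchine's and Minkowski's inequalities bound the $L^q$ norms of $\|Q\epsilon'\|$ and $\epsilon^\top Q\epsilon'$ by $C_q\|Q\|_F$, and likewise for increments in $t$. Take $q=32p$ and chain over dyadic grids. Level $j$ has $O(2^{2pj})$ links and contributes at most $C2^{j/16}2^{-j/8}\langle Q\rangle$, which is summable. The first assertion follows in the same way, with one symmetrization. ∎

By (2.2), it suffices to work uniformly over
$$b=\beta+C_nH+Tn^{-1/2}t_1,\qquad\theta=\beta+\epsilon_nht_2,\qquad t=(t_1,t_2)\in[-1,1]^{2p},$$
where $T$ is fixed and $\epsilon_n\to0$ slowly enough. In both theorems, $\|b-\beta\|$ is $O(C_n)$ and $o(h)$.

Let $\mathcal W$ be the $\sigma$-field of all the $w_a$, and let $\bar G_i=E[G(x_i)\mid w_i]$. Define the noise by $u_i=y_i-E[y_i\mid w_i]$ and $u_s=\eta_s$. Given $\mathcal W$, these variables are independent and centered. We have $y_a(b)=u_a+r(b^\top w_a)+C_nd_a(b)$, where
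$$C_nd_a(b)=r(z_a)-r(b^\top w_a)+\begin{cases}C_n\bar G_a,&a\in I_0,\\ g(b^\top x_a)-g(\beta^\top x_a),&a\notin I_0.\end{cases}$$
Thus
$$L_ky(b)=L_ku+m_k,\qquad m_k=\pi_k+C_nL_kd(b),\tag{4.2}$$
where $\pi_k=L_k(r(b^\top w_a))_a$ is the smoothing bias. Finally, put
$$\bar S_{is}(b)=\frac{1\{|b^\top(w_i-w_s)|\le v\}}{Nv},\qquad R=1+\sup_{b,x}\frac1{Nv}\sum_s\Phi_s1\{|b^\top w_s-x|\le v\}.$$

**Lemma 4.2.** *We have $ER^2\le C$. On a $\mathcal W$-measurable event of probability tending to one, the following hold for all $t$.*

*(a) $|S_{is}|\le C\bar S_{is}$, $\ \|\nabla_bS_{is}\|\le C\omega_i\omega_s\bar S_{is}/v$, $\ \sum_s\bar S_{is}\omega_s\le C$, and $\sum_i\bar S_{is}\le C(n/N)^{1/2}$.*

*(b) Each slab $\{w:|\theta^\top w-x|\le h\}$ contains at most $Cnh$ primary points and $CNh$ validation points.*

*(c) $|\pi_{ki}|\le h^{1/8}C_n$ and $E[u_i^2\mid\mathcal W]\le C$.*

*Proof.* Half-spaces form a VC class. So for the empirical measure $P_m$ of $m$ independent copies of $(X,W)$, and any square-integrable $\phi$,
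$$E\sup_{b,x}|(P_m-P)\phi\,1\{b^\top W\le x\}|^2\le C_p\,P\phi^2/m$$
(van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Integrating by parts gives, uniformly over $b$ and compactly supported $F$ of total variation $\mathrm{TV}(F)$,
$$|(P_m-P)\phi F(b^\top W)|\le \mathrm{TV}(F)\,O_p(m^{-1/2}).\tag{4.3}$$
Since $\rho$ is bounded, (W) also holds for the primary law. Now $Nv^2\to\infty$ and $nh^2\to\infty$ give the bound on $R$, the row sums in (a), and (b). The column sums are at most $(Cnv+O_p(\sqrt n))/(Nv)$, which gives the last bound in (a).

Next, $\max_i\omega_i=o_p(n^{1/4})$ and $C_nn^{1/4}\to0$, so every $b^\top w_i$ is within $o_p(1)$ of $\mathcal C$. By (4.3), uniformly,
$$\frac2N\sum_{s\in I_k}M_v(b^\top(w_i-w_s))=\tilde f_b(b^\top w_i)+o_p(1).\tag{4.4}$$
The denominators are therefore bounded away from zero, and the quotient rule completes (a).

For $x$ near $\mathcal C$, the function $M_v(x-\cdot)\{r(\cdot)-r(x)\}$ has variation $O(1)$ and mean $O(v^\ell)$. Hence $\sup_t\max_i|\pi_{ki}|=O_p(n^{-1/2})=O_p(h^{1/4}C_n)$. The last claim follows from (e) and $C_n^2\max_iE[G^2\mid w_i]=o_p(C_n^2\sqrt n)=o_p(1)$. ∎

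We work on this event from now on. The row and column sums give
$$\|L_k\|\le C,\qquad\|\mathbf K\|\le C\sqrt h.\tag{4.5}$$
Since $\min(1,x)\le x^{1/8}$, part (a) also gives
$$|S_{is}(b)-S_{is}(b')|\le C(nv^2)^{-1/16}(\omega_i\omega_s\|t-t'\|)^{1/8}\{\bar S_{is}(b)+\bar S_{is}(b')\}.\tag{4.6}$$

### 4.3 Proof of Theorems 3.1 and 3.3

By (4.2), the form (2.1) equals
$$u^\top Au+\big(m_1^\top\mathbf KL_2u+m_2^\top\mathbf KL_1u\big)+m_1^\top\mathbf Km_2 .$$
The first term gives the variance, the last gives the mean, and the middle is negligible.

**Step 4.1.** $\sup_t|u^\top\{A(t)-A(0)\}u|=o_p(1)$ *and* $\sup_t\|\mathbf KL_ku\|=O_p(1)$.

*Proof.* Put $\alpha_i=\omega_i^{1/8}(1+|u_i|)$ and $P_k=D_\alpha^{-1}L_kD_u$, so that
$$D_uAD_u=P_1^\top(D_\alpha\mathbf KD_\alpha)P_2 .$$
The primary block of $P_k$ is a contraction that does not depend on $t$. By Cauchy–Schwarz,
$$\|(\bar S_{is}\phi_s)_{i,s}\|^2\le\max_i\sum_s\bar S_{is}\phi_s^2\cdot\max_s\sum_i\bar S_{is}.$$
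Taking $\phi_s=\omega_s^{1/8}|\eta_s|$ bounds the norm of the validation block of $P_k$ by $CR^{1/2}(n/N)^{1/4}$. With (4.6) it also gives
$$\|P_k(t)-P_k(t')\|\le CR^{1/2}(Nv^2)^{-1/16}\|t-t'\|^{1/8}.$$

For the middle factor, let $\omega_{ij}=\omega_i+\omega_j$ and
$$\bar K_{ij}=\frac{\omega_{ij}^{1/8}}{n\sqrt h}1\{i\ne j,\ |z_i-z_j|\le h\omega_{ij}\}.$$
Then $|\mathbf K_{ij}|\le C\bar K_{ij}$ and $|\mathbf K_{ij}(t)-\mathbf K_{ij}(t')|\le C(\epsilon_n\|t-t'\|)^{1/8}\bar K_{ij}$.

For $\omega\ge1$ we have $\omega^{1/2}1\{|x|\le\omega\}\le\omega^2\min(1,|x|^{-3/2})$. So (W) yields $E[\omega_j^{1/4}\bar K_{ij}^2\mid w_i]\le C\omega_i^2/n^2$. Put $\zeta_i=\omega_i+|\bar G_i|$. Since $E\zeta_i^2\omega_i^2<\infty$,
$$\Xi:=\|D_{\alpha+\zeta}\bar KD_\alpha\|_F\quad\text{satisfies}\quad E[\Xi^2\mid\mathcal W]=O_p(1).$$
Moreover, $R$ and $\Xi$ are independent given $\mathcal W$. Multiplying the bounds for the factors,
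$$\langle D_u\{A(t)-A(0)\}D_u\rangle\le o(1)R\,\Xi,\qquad\langle\mathbf KL_kD_u\rangle\le CR^{1/2}\Xi .$$
Apply Lemma 4.1 given $\mathcal W$. ∎

**Step 4.2.** $\sup_t|m_1^\top\mathbf KL_2u|=o_p(1)$, *and likewise with 1 and 2 interchanged.*

*Proof.* Passing to subsequences, suppose first that $nv^2\ge1$. This covers $\lambda<\infty$. Lemma 4.2(a) gives $\|\nabla_b\pi_{1i}\|\le C\omega_i$. Also $\langle d_i\rangle\le C\zeta_i$ and $\langle d_s\rangle\le C(\omega_s+\Gamma_s)$. With (4.6) and Lemma 4.2(c), these imply
$$\langle m_{1i}\rangle\le CC_nR\zeta_i.\tag{4.7}$$
The matrix $D_{m_1}\mathbf KD_\alpha$ and its increments have at most $Cnh$ nonzero entries per column. Summing each column and using Cauchy–Schwarz,
$$\langle m_1^\top\mathbf KL_2D_u\rangle\le CR^{1/2}\sqrt{nh}\,\langle D_{m_1}\mathbf KD_\alpha\rangle\le Ch^{1/4}R^{3/2}\Xi .$$
Given $\mathcal W$ and the half $I_1$, the function $m_1$ is fixed, while $L_2u$ involves only the noise in $I_0\cup I_2$. So Lemma 4.1 applies.

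If instead $nv^2<1$, then $\lambda=\infty$ and we are under $H_0$. Here $m_{1i}=r(z_i)-\sum_{s\in I_1}S_{is}\phi_{b,s}$, where
$$\phi_b=g(b^\top X)-\eta=r(b^\top W)+(b-\beta)^\top\{g'(\beta^\top X)X-r'(Z)W\}+O(\Phi/n).$$
Conditioning on $b^\top W=x$ shows that $r(x,b)=r(x)+O(n^{-1/2})$ on $\mathcal N$. For $x$ near $\mathcal C$, the variable $M_v(x-b^\top W)\{\phi_b-r(x,b)\}$ has mean $O(v^2)$, by symmetry of $M$. By (4.3), its sample average differs from the mean by $O_p\{(nNv^2)^{-1/2}+n^{-1}\}$. Hence, uniformly,
$$m_{1i}=r(z_i)-r(b^\top w_i,b)+o_p(n^{-1/2}).$$
The same expansion holds for the vector $m_1^*$ computed with the bandwidth $n^{-1/2}$, which also satisfies (h). Thus $\sup_t\|m_1-m_1^*\|=o_p(1)$, and Step 4.1 allows us to replace $m_1$ by $m_1^*$. This vector obeys (4.7) with its own $R$, so the first argument applies. ∎

Let $c_{ka}$ equal $1$ on $I_0$, $-2\rho(z_a)/\lambda$ on $I_k$, and $0$ elsewhere. Define
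$$K^0_{aa'}=\frac{1\{a\ne a'\}}{n\sqrt h}K\Big(\frac{z_a-z_{a'}}h\Big),\qquad A^0_{aa'}=c_{1a}c_{2a'}K^0_{aa'}.$$
Let $d_i^0=\bar G_i-r'(z_i)w_i^\top H$ and $d_s^0=g'(\beta^\top x_s)x_s^\top H-r'(z_s)w_s^\top H$. Under $H_0$, $d^0=0$.

**Step 4.3.** $u^\top A(0)u=u^\top A^0u+o_p(1)$ *and, uniformly in $t$,* $m_1^\top\mathbf Km_2=C_n^2d^{0\top}A^0d^0+o_p(1)$.

*Proof.* If $\lambda=\infty$, the bounds of Step 4.1 give $\|D_u\{A(0)-A^0\}D_u\|_F\le C(n/N)^{1/4}R\,\Xi$. Also $\|m_k\|\le h^{-1/8}+O_p(1)$ under $H_0$. Lemma 4.1 and (4.5) settle this case.

Let $\lambda<\infty$. We claim that
$$\sup_t\sum_{a,a'}|A_{aa'}-A^0_{aa'}|=o_p(n\sqrt h).\tag{4.8}$$
Let $\hat c_{ka}=\sum_iL_{k,ia}$ be the column sums. Then
$$A_{aa'}-\hat c_{1a}\hat c_{2a'}K^0_{aa'}=\sum_{i,j}L_{1,ia}L_{2,ja'}(\mathbf K_{ij}-K^0_{aa'}).$$
Summed over $a,a'$, the terms with $i=j$ contribute $O(h^{-1/2})$. In any other nonzero term $a\ne a'$, and $v=o(h)$ gives
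$$|\mathbf K_{ij}-K^0_{aa'}|\le o(1)(\omega_i+\omega_a+\omega_j+\omega_{a'})/(n\sqrt h).$$
For fixed $(i,a)$, the pairs $(j,a')$ at which either kernel is nonzero have total weight $\sum|L_{2,ja'}|\le Cnh$. Also $\sum_{i,a}|L_{1,ia}|(\omega_i+\omega_a)=O_p(n)$. The same holds with the two pairs exchanged, so the total is $o_p(n\sqrt h)$.

For (4.8) it remains to show that $\sum_s|\hat c_{ks}-c_{ks}|=o_p(n)$. By the gradient bound, varying $t$ changes this sum by at most $C(nv^2)^{-1/2}\sum_i\omega_i=o_p(n)$. So take $t=0$. By (4.3) and (4.4), uniformly in $s\in I_k$,
$$\hat c_{ks}=-\frac2\lambda\chi_\rho(b^\top w_s)+o_p(1),\qquad \chi_\rho(x)=1_{\mathcal N}(x)\frac{\tilde E[\rho(Z)M_v(x-b^\top W)]}{\tilde f_b(x)}.$$
If $\rho$ is Lipschitz with compact support in $\mathcal N$, then $\chi_\rho=\rho+O(v+\|b-\beta\|)$, so $\tilde E|\chi_\rho(b^\top W)-\rho(Z)|\to0$. This convergence extends to our $\rho$ by $L^1$ approximation, because $\chi_\rho$ is linear in $\rho$ and $\tilde E|\chi_\rho(b^\top W)|\le C\tilde E|\rho(Z)|$. This proves (4.8).

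The entries of $A$ and $A^0$ are $O(1/(n\sqrt h))$, and their absolute row and column sums are $O(\sqrt h)$. Using $2|\phi_a\phi_{a'}|\le\phi_a^2+\phi_{a'}^2$ and truncating, (4.8) extends to
$$\sup_t\sum_{a,a'}|A_{aa'}-A^0_{aa'}|\,|\phi_a\phi_{a'}|=o_p(n\sqrt h)\tag{4.9}$$
whenever the $\phi_a^2$ are uniformly integrable. With $\phi_a=E[u_a^2\mid\mathcal W]$, this shows that the conditional variance of $u^\top\{A(0)-A^0\}u$ tends to zero.

Finally, Taylor's formula gives $|d_a(b)-d_a^0|\le Ch^{1/4}\Phi_a$. Hence $\|m_k-C_nL_kd^0\|=o_p(h^{-1/4})$, while $\|C_nL_kd^0\|=O_p(h^{-1/4})$. Apply (4.5), and then (4.9) with $\phi=d^0$, noting that $C_n^2=1/(n\sqrt h)$. ∎

**Step 4.4.** $C_n^2d^{0\top}A^0d^0\to_p\Delta$ *and* $u^\top A^0u\to_DN(0,\tau)$.

*Proof.* Only $O(n)$ indices occur in $A^0$, and their $u_a$ have bounded conditional variances by (e). The rows and columns of $A^0$ have squared norm $O(1/n)$, and $\|A^0\|=O(\sqrt h)$.

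On each block $I_k$, let $\phi_a$ be a fixed square-integrable function of the observation. Write $\psi_k(z)\,dz=E[\phi_a;\,z_a\in dz]$. For $j=1,2$,
$$\frac1{|I_k||I_l|h}\sum_{a\in I_k,\ a'\in I_l,\ a\ne a'}K^j\Big(\frac{z_a-z_{a'}}h\Big)\phi_a\phi_{a'}\to_p\int K^j\int\psi_k\psi_l .\tag{4.10}$$
Indeed, for bounded $\phi$ the mean converges because $\psi_k\in L^2$, and the variance is $O(n^{-1}+n^{-2}h^{-1})$. Truncation and Lemma 4.2(b) give the general case.

Apply (4.10) to $C_n^2d^{0\top}A^0d^0$. Since $\rho\tilde f_\beta=f$, the limit is
$$\int\{E[d_i^0\mid z_i=z]-\tilde E[d_s^0\mid z_s=z]\}^2f^2(z)\,dz.$$
The terms containing $r'$ cancel, leaving $\Delta$.

For the noise, truncate $e_i$ and $\eta_s$ at a fixed level and center them given $\mathcal W$. Call the results $u_a'$. Replacing $u$ by $u'$ changes the form by at most $Cn^{-1}\sum_aE[(u_a-u_a')^2\mid\mathcal W]$ in conditional mean square, the sum being over the indices that occur. This vanishes as $n$, and then the level, tend to infinity.

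Given $\mathcal W$, follow Lindeberg's method and replace the $u_a'$ one at a time by independent normal variables with the same variances. The form is affine in each variable, with a slope whose third absolute moment is $O(n^{-3/2})$. Its characteristic function therefore changes by $O(n^{-1/2})$ in total. The Gaussian form is distributed as $\sum_j\nu_j(\chi_j^2-1)$, with independent $\chi^2$ variables of one degree of freedom and $\max_j|\nu_j|=O(\sqrt h)$. It is thus asymptotically normal, with variance
$$\tfrac12\sum_{a,a'}(A^0_{aa'}+A^0_{a'a})^2\,E[u_a'^2\mid\mathcal W]\,E[u_{a'}'^2\mid\mathcal W].$$
Apply (4.10) and remove the truncation. The blocks contribute as follows.

- Pairs within $I_0$ give $2\kappa\int\sigma^4f^2=\tau_1$.
- Pairs between $I_0$ and $I_k$ give $\frac\lambda2\cdot\frac4{\lambda^2}\kappa\int\sigma^2\xi^2\rho^2f\tilde f_\beta=2\tau_2/\lambda$, for each $k=1,2$.
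- Pairs between $I_1$ and $I_2$ give $\frac{\lambda^2}4\cdot\frac{16}{\lambda^4}\kappa\int\xi^4\rho^4\tilde f_\beta^2=2\tau_3/\lambda^2$.

The sum is $\tau$. ∎

Steps 4.1–4.4 and (2.1) prove Theorems 3.1 and 3.3.

### 4.4 Proof of Theorem 3.2

Now $A=L^\top\mathbf KL$, and subtracting $\mu_n$ deletes the diagonal from $u^\top Au$. This deletion does not increase the Frobenius norms in Step 4.1. By Lemma 4.2(a), $|A_{ss}|\le C/(N\sqrt h)$, so the diagonal is negligible in (4.8). Steps 4.3 and 4.4 then hold with $c_{1s}=c_{2s}=-\rho(z_s)/\lambda$, and give the variance $2\kappa\int(\sigma^2+\rho\xi^2/\lambda)^2f^2$.

In Step 4.2, the signal depends on the validation noise only through $\delta_s=g(b^\top x_s)-g(\beta^\top x_s)$. The terms $A_{ss}\delta_s\eta_s$ total $O_p((nh)^{-1/2})$. To the terms $A_{sa}\delta_su_a$ with $a\ne s$, apply the random split (4.1) and condition on the observations in $\mathcal J$. The partial signal $\sum_{s\in\mathcal J}S_{is}\delta_s$ still obeys (4.7), which was proved by taking absolute values. As before, its bandwidth is first raised to $n^{-1/2}$ if $nv^2<1$. Step 4.2 therefore applies. ∎
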